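# Theory-Generating Abduction from Logarithmically Many Good Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirata gave an algorithm that constructs a list program of the class $\mathcal{WR}_{\{d,c\}}$ from finitely many good examples. Both its number of examples and its number of candidate programs are exponential in the arity $n$. We first show that, over any alphabet of $m\ge2$ constants, $\lceil\log_m n\rceil+4$ examples with his refutation length suffice for a polynomial-time algorithm, and that $\lceil\log_m n\rceil$ are necessary. We then allow dotted pairs and concatenations to be nested without bound in the heads of both clauses, and we drop the assumption that only good examples are given. For every fixed alphabet of at least four constants, each program $P$ of this larger class has $O(\log|P|)$ good examples such that an equivalent program is constructed in polynomial time from any set of positive examples containing them. This order is optimal. The proof also shows that equivalence in the class is decidable in polynomial time, although inclusion is coNP-hard.

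## 1 Introduction

Peirce [Pei65] gave the name *abduction* to the step of inquiry that leads from a surprising fact to an explanation of it. When the explanation is a whole logic program, Hirata [Hir95] speaks of *theory-generating abduction*. He treats the surprising facts as *good examples*, a notion due to Freivalds, Kinber and Wiehagen [FKW93] and carried over to languages by Lange, Nessel and Wiehagen [LNW94].

The main theorem of [Hir95] concerns the class $\mathcal{WR}_{\{d,c\}}$ of two-clause programs whose recursive clause adds at most one element to each list, at its front or at its end. The algorithm reads all examples over four constants that have short lists and a refutation of length 3. There can be exponentially many of them in the arity $n$. It then examines $2^n$ ways of choosing the ends. Hirata leaves two tasks for future work: to enlarge the class, and to select the good examples from among all examples. A later note [Hir97] has the same theme; we have not had access to its text, and our comparisons are with [Hir95].

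Other work on two-clause programs uses different resources. Arimura, Ishizaka and Shinohara [AIS92, IAS92] identify certain classes over free terms in the limit with polynomial update time. Aha et al. [ALLM94] induce recursive clauses from small training sets by inverting implication. Cohen [Coh95] uses equivalence queries and an oracle for the base case. More recently, Kobayashi et al. [KSSY25] infer relations such as append and reverse from few positive examples by solvable tuple patterns. These patterns allow several list variables in one argument, but cannot express, for instance, that two lists have equal length. Mousawi and Zilles [MZ25] study characteristic sets of positive examples for patterns with reversal or equal-length constraints. We know of no earlier logarithmic bound for Hirata's class.

In this paper, we first determine the number of examples of refutation length 3 needed for $\mathcal{WR}_{\{d,c\}}$, up to an additive constant, and we remove the exponential search. Our main result, Theorem 4, then addresses both of Hirata's tasks. It covers the class $\mathcal{WR}^*_{\{d,c\}}$ with arbitrary nesting. It needs only logarithmically many good examples, and these may be mixed, without any marking, with arbitrary other positive examples. The main difficulty is that the lengths of the lists in an example need not determine the depth of its refutation.

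Section 2 fixes notation. Section 3 defines the programs and proves the lower bound. Section 4 treats Hirata's setting. Section 5 compares unfoldings, and Section 6 shows that a few examples separate inequivalent programs. Section 7 gives the main algorithm.

## 2 Preliminary

Terms have two sorts, *element* and *list*. The ground elements form a finite alphabet $\Sigma$ of size $m\ge2$. The dotted pair $d(W,X)$ adds the element $W$ at the front of the list $X$, and the concatenation $c(W,X)$ adds it at the end. We write these as $WX$ and $XW$, regard $nil$ as the empty word, and identify terms that give the same word. A list term is thus a word with at most one list variable. An element argument counts as a word of length one. The least Herbrand model of $P$ is $M_P$, and its size is written $|P|$ when we mean the number of symbols of the program.

A *pattern* is an atom whose arguments are words of element variables. Its *shape* is the vector of their lengths. A variable of a pattern is *global* if it is one of the element arguments. We write $\pi\preceq\rho$ if $\pi$ is an instance of the pattern $\rho$. This means that the shapes agree and that any two positions with the same variable in $\rho$ have the same symbol in $\pi$. We write $\equiv$ for variants. The least general generalization [Plo70], or *lgg*, of ground atoms of one shape is the pattern in which two positions agree exactly when they agree in all the atoms.

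Let $\gamma$ be an atom without constants, and let $\mathbf x=(x_Z)$ assign a natural number to each of its list variables. The pattern $\gamma[\mathbf x]$ is obtained by replacing each $Z$ by its own new distinct variables $z_1\cdots z_{x_Z}$. We write $\mathbf 0,\mathbf 1,\ldots$ for constant vectors, $\mathbf e_Z$ for unit vectors, $|\mathbf x|$ for the sum of the coordinates, and $\|\mathbf x\|$ for their maximum.

Consider $N$ columns, each with a domain of at most $q$ values. A *covering array of strength $t$* is a set of rows in which every assignment to at most $t$ columns occurs. For fixed $t$ and $q$, an array with $O(\log N)$ rows can be computed in polynomial time by a standard greedy method (see [CCT04, SCBV16]). Indeed, a random row meets each of the polynomially many requirements with probability at least $q^{-t}$. The method of conditional expectations therefore finds a row that meets this fraction of those still unmet.

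## 3 Weakly Reducing Programs with Nested Terms

**Definition 1** The class $\mathcal{WR}^*_{\{d,c\}}$ consists of the programs
$$P=\left\{\begin{array}{l}p(t_1,\ldots,t_n)\leftarrow p(X_1,\ldots,X_n)\\ p(s_1,\ldots,s_n)\end{array}\right\}$$
with distinct variables $X_i$ such that:

1. for an element argument, $t_i=X_i$ and $s_i$ is a variable;
2. for a list argument, $t_i=u_iX_iv_i$, and either $s_i=a_i$ or $s_i=a_iZa_i'$, where $Z$ is a list variable and $u_i,v_i,a_i,a_i'$ are arbitrary words of element variables.

The first clause is the *rule*. A list argument is *open* if $s_i$ has a list variable, and *closed* otherwise. A variable in $u_iv_i$ is a *parameter* if it is some $X_j$, and *local* otherwise. For an element argument we take $u_i$ and $v_i$ to be empty.

Hirata's class $\mathcal{WR}_{\{d,c\}}$ is the subclass in which some $t_i\neq X_i$ and each list argument has $(t_i,s_i)$ of the form $(X_i,T)$, $(WX_i,AT)$ or $(X_iW,TA)$. Here $T$ is empty or a list variable, and $A$ is empty or an element variable.

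**Example 1** The rule $p(WXW)\leftarrow p(X)$ with the unit clause $p(nil)$ defines the even palindromes. The rule $p(VX_1,WX_2,VWX_3)\leftarrow p(X_1,X_2,X_3)$ with $p(nil,nil,nil)$ interleaves two lists. Both programs lie in $\mathcal{WR}^*_{\{d,c\}}$ and outside $\mathcal{WR}_{\{d,c\}}$.

We regard the rule as an operator $F$. The atom $F\gamma$ is the head of the rule, with new local variables and with the arguments of $\gamma$ substituted for $X_1,\ldots,X_n$. For patterns, restricting or extending a substitution gives
$$F\pi\preceq F\rho\iff\pi\preceq\rho.\tag{1}$$

Put $P^k=F^kp(s_1,\ldots,s_n)$ and $P[k,\mathbf x]=P^k[\mathbf x]$. The latter are the *patterns of $P$*, and $k$ is their *depth*. Their ground instances make up $M_P$, and depth $k$ corresponds to a refutation of length $k+1$. The shape of $P[k,\mathbf x]$ is
$$b+k\ell+\sum_Zx_Zg_Z.\tag{2}$$
Here $b$ is the shape of $P[0,\mathbf 0]$, $\ell_i=|u_iv_i|$, and $g_Z$ is the indicator vector of the arguments containing $Z$. Shape and depth together determine $\mathbf x$. If $\ell=0$, we count only depth 0 when listing the patterns of a shape. Membership in $M_P$ is decided in polynomial time by trying every possible depth.

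**Definition 2** An algorithm *constructs* the programs $P$ of a class from *good examples* $G_P\subseteq M_P$ if, on every finite $S$ with $G_P\subseteq S\subseteq M_P$, it outputs a program $Q$ of the class with $M_Q=M_P$. In the *depth-two setting*, $G_P$ and $S$ contain only instances of $P^2$.

The requirement on supersets comes from [FKW93, LNW94]. The depth-two setting is Hirata's restriction to refutations of length 3.

**Theorem 1** In either setting, every algorithm needs at least $\lceil\log_m n\rceil$ good examples for some $n$-ary program of $\mathcal{WR}_{\{d,c\}}$.

**Proof** Let $P$ have $t_i=WX_i$ and $s_i=d(Y_i,nil)$ with distinct $Y_i$. If $m^{|G_P|}<n$, then two arguments $i,j$ end in the same constant in each atom of $G_P$. Obtain $P'$ by identifying $Y_i$ and $Y_j$. Then $G_P\cup G_{P'}$ is an admissible input for both programs, but $M_{P'}\ne M_P$. □

## 4 Theory-Generating Abduction for $\mathcal{WR}_{\{d,c\}}$

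We use lists of at most seven elements, where [Hir95] uses at most four. Some increase is unavoidable in the depth-two setting.

**Example 2** Take the rule $p(WX_1,X_2W)\leftarrow p(X_1,X_2)$ with $p(AZ,ZA)$, and the rule $p(X_1W,WX_2)\leftarrow p(X_1,X_2)$ with $p(ZA,AZ)$. For both programs, the depth-two examples with at most four elements per list are the pairs of mutually reversed lists of length 3 or 4. Only the first program proves $p(123,231)$.

**Theorem 2** Let $m\ge2$. In the depth-two setting, the $n$-ary programs of $\mathcal{WR}_{\{d,c\}}$ can be constructed from at most $\lceil\log_m7n\rceil+1\le\lceil\log_m n\rceil+4$ good examples, in time $O(n\cdot\mathrm{size}(S))$.

**Proof** The pattern $\rho=P[2,\mathbf 4]$ has at most $7n$ variables. Let $G_P$ consist of one instance of $P[2,\mathbf 0]$ and at most $\lceil\log_m7n\rceil$ instances of $\rho$ that give distinct variables distinct sequences of values.

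An argument is open exactly when its length varies in $S$. It has $t_i\ne X_i$ exactly when its least length in $S$ is at least 2. Hence $S$ determines the shape of $\rho$, and the lgg of the atoms of this shape is $\rho$.

An *orientation* chooses the front or the end for each argument with $t_i\neq X_i$. It gives each position of $\rho$ a role: *outer* or *inner* for the two applications of the rule, *base* for an element variable of the unit clause, or one of $z_1,\ldots,z_4$. A program $Q$ with this orientation, the same open arguments and $Q[2,\mathbf 4]\equiv\rho$ exists exactly when the following conditions hold.

- (a) No global variable has a role $z_t$. If the outer or inner position of an argument holds a global variable, then both hold it.
- (b) All occurrences of a non-global variable have the same role.
- (c) Two arguments that agree at the outer or inner position agree at both. Two arguments that agree at one $z_t$ agree at all four.

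In that case $Q$ is read off from $\rho$. These conditions split into $O(n^2)$ constraints on at most two arguments each. They form a satisfiable 2-CNF formula, which is solved in linear time [APT79].

We show that every solution is correct. Let $D$ be the set of arguments that $P$ and $Q$ orient differently. Outside $D$, the two programs have the same patterns.

Let $i\in D$ be open. Its word in $\rho$ has length 6 or 7. The block $z_1\cdots z_4$ of $P$ and that of $Q$ lie at its two ends, so they overlap and cover it. They therefore occur in the same set $I$ of arguments. Each variable of a block occurs once in each argument of $I$ and nowhere else, and the blocks lie at the ends. Hence $I\subseteq D$, and all arguments in $I$ hold the same word. At every $(k,\mathbf x)$, both programs fill $I$ with copies of one word of $b_i+k+x_Z$ distinct variables that occur nowhere else.

Let $i\in D$ be closed. If it contains a global variable, then by (a) it consists of that variable alone, and its orientation is immaterial. Otherwise let $I$ be the set of arguments containing its outer variable $w$ with respect to $P$. For $Q$, the role of $w$ is inner if $i$ has length 2, and base if it has length 3. By (b) and the preceding paragraph, all arguments in $I$ belong to $D$, are closed, and have the same length. By (b) and (c) for both programs, they contain the same variables, and these occur nowhere else. So at depth $k$ both programs fill $I$ with one word of $b_i+k$ distinct variables private to $I$. In both, this word is reversed exactly in the arguments oriented oppositely to $i$.

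Thus $P[k,\mathbf x]\equiv Q[k,\mathbf x]$ for all $k$ and $\mathbf x$. □

## 5 Comparing Unfoldings

We now turn to $\mathcal{WR}^*_{\{d,c\}}$. The lemmas of this section extend relations between patterns from small values of $k$ and $\mathbf x$ to all values.

A nonempty set of vectors is *ample* if, for each list variable $Z$, it contains two vectors that differ exactly in the coordinate $Z$ and are both positive there. We write $\gamma\approx\gamma'$ if $\gamma[\mathbf x]\equiv\gamma'[\mathbf x]$ for all $\mathbf x$.

**Lemma 1** Let $\gamma$ and $\gamma'$ have the same list variables in the same arguments. If $\gamma[\mathbf x]\equiv\gamma'[\mathbf x]$ on an ample set, then $\gamma\approx\gamma'$.

**Proof** Fix $Z$, and let $I$ be the set of arguments containing it. Call an element variable *thin* if it occurs once in each argument of $I$ and nowhere else. A *run* of a pattern is a maximal word of thin variables that is a factor of every argument in $I$. The runs partition the thin variables, and we order them by their places in one fixed argument.

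If one thin variable immediately follows $Z$ throughout $I$, then exchanging it with $Z$ changes each $\gamma[\mathbf x]$ only by renaming. Make such exchanges in $\gamma$ and $\gamma'$ as long as possible. Now, for $x_Z\ge1$, the variables substituted for $Z$ form the end of a run. Increasing $x_Z$ lengthens this run and preserves the others. The two given vectors therefore single out the same run for $\gamma$ and $\gamma'$, so $Z$ has the same positions in both atoms.

Do this for every $Z$. Deleting the substituted variables from one of the given equivalences then shows that the two atoms are variants. □

The next proof encodes positions by polynomials, in the spirit of Saarela's treatment of word equations [Saa15].

**Lemma 2** Let $F,F'$ be rules and $\pi,\pi'$ patterns. If $F^k\pi\equiv F'^k\pi'$ for $0\le k\le5$, then this holds for all $k$.

**Proof** The shapes show that both rules have the same vector $\ell$. For a list argument $i$ and any argument $j$, let $E_k=\sum\xi^s\eta^t$. The sum is over the pairs such that position $s$ of $i$ and position $t$ of $j$ hold the same variable in $F^k\pi$. If $j$ is a list argument, we count only non-global variables. These polynomials, together with the unchanging element arguments, determine the pattern up to renaming.

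An application of $F$ shifts the old pairs and adds pairs at the ends of the arguments. Hence
$$E_{k+1}=\xi^{|u_i|}\eta^{|u_j|}E_k+A_1+A_2\xi^{k\ell_i}+A_3\eta^{k\ell_j}+A_4\xi^{k\ell_i}\eta^{k\ell_j},$$
where the polynomials $A_1,\ldots,A_4$ do not depend on $k$. Let $T$ be the shift in $k$. The sequence $(E_k)$ is annihilated by the product of the five operators $T-\mu$ with
$$\mu=1,\quad\xi^{\ell_i},\quad\eta^{\ell_j},\quad\xi^{\ell_i}\eta^{\ell_j},\quad\xi^{|u_i|}\eta^{|u_j|}.$$
The first four factors are the same for the sequence $(E'_k)$ of $F'$. So $E_k-E'_k$ satisfies a monic recurrence of order six. Its first six terms vanish, and hence all do. □

**Definition 3** A program is *loose* if $\ell\ne0$ and $\ell=\sum_Zr_Zg_Z$ for some vector $\mathbf r=(r_Z)$. Otherwise it is *tight*. A list variable $Z$ of a loose program is *aligned* if $|u_i|$ is the same for all arguments containing $Z$.

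The $g_Z$ have disjoint supports, so the $r_Z$ are natural numbers. By (2), a tight program has at most one pattern of each shape. A loose program, such as the usual one for list membership, has unboundedly many.

A *common variable* of two patterns of one shape is a variable of the first and a variable of the second that occupy the same set of positions. Deleting these positions from both patterns does not affect whether one is an instance of the other.

**Lemma 3** Let $P$ be loose and $j\ge1$. Compare $P[j,\mathbf x]$ with $P[0,\mathbf x+j\mathbf r]$.

1. If $Z$ is aligned, then deleting common variables turns this pair into the pair with $x_Z=0$. So whether either is an instance of the other does not depend on $x_Z$.
2. If $Z$ is not aligned and $x_Z\ge1$, then neither is an instance of the other.

**Proof** In an argument $i$ containing $Z$, the variable $z_t$ of the first pattern has the same position as $z_{j|u_i|+t}$ of the second. This proves part 1. Suppose that $i'$ also contains $Z$ and $|u_i|\ne|u_{i'}|$. Then $z_1$ of the first pattern faces different variables in $i$ and $i'$, and so does $z_{j|u_i|+1}$ of the second. This proves part 2. □

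Call a loose program *degenerate* if $P[1,\mathbf 1]\preceq P[0,\mathbf 1+\mathbf r]$. By Lemma 3 and (1), each of its patterns is then an instance of one of depth 0. Replacing its rule by $p(X_1,\ldots,X_n)\leftarrow p(X_1,\ldots,X_n)$ gives an equivalent tight program.

A *rule sequence* is a sequence of patterns $(F^k\pi)_{k\ge0}$. A *list sequence* has the form $(\gamma[rk])_{k\ge0}$, where $r\ge1$ and $\gamma$ has just one list variable.

**Lemma 4** Two sequences of these kinds that agree up to renaming for $k\le5$ agree for all $k$. If at least one is a list sequence, then $k\le2$ suffices.

**Proof** For two rule sequences, use Lemma 2. Two list sequences have the same $r$ and the same open arguments by their shapes, so Lemma 1 applies.

Suppose that $F^k\pi\equiv\gamma[rk]$ for $k\le2$. The program with rule $F$ and unit clause $\gamma$ is loose, and $F(\gamma[r])\equiv\gamma[2r]$. By Lemma 3, its list variable is aligned and $F(\gamma[x])\equiv\gamma[x+r]$ for all $x$. Induction on $k$ finishes the proof. □

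**Lemma 5** Let $P$ be loose with $\mathbf r=\mathbf e_Z$. If $P[0,x\mathbf e_Z]\preceq P[x,\mathbf 0]$ for two values $x\in\{1,2,3\}$, then this holds for every $x\ge2$.

**Proof** An argument containing $Z$ is either *left*, with $t_i=w_iX_i$, or *right*, with $t_i=X_iw_i$. All other arguments have $t_i=X_i$. Let $o_i(t)$ be the variable of $s_i$ at distance $t$ from $Z$, on the left of $Z$ in a left argument and on its right in a right argument. Call these occurrences *exposed*.

For either given $x$, write $P[0,x\mathbf e_Z]=P[x,\mathbf 0]\theta$, where $\theta$ fixes $z_1,\ldots,z_x$. Comparing positions shows that $\theta$ fixes every element variable with an unexposed occurrence in the unit clause, and that
$$o_i(t)\theta=\begin{cases}o_i(t-x)&t>x,\\ z_{x+1-t}&t\le x,\ i\text{ left},\\ z_t&t\le x,\ i\text{ right}.\end{cases}$$
Thus iterating $\theta$ on $o_i(t)$ first reaches one of $z_1,\ldots,z_x$ after $\lceil t/x\rceil$ steps. We draw three conclusions.

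(a) No variable has both exposed and unexposed occurrences.

(b) Suppose that $o_i(t)=o_j(t')$. If $i$ and $j$ have opposite sides, then iterating $\theta$ reduces this to an equality whose two distances sum to $x+1$. So $x+1$ would be the least sum of distances over all such equalities. This cannot hold for two values of $x$. Hence the sides agree, and iteration gives $t=t'$. Moreover, the equality at distance $t$ implies the one at distance $t-x$ whenever $t>x$. This extends from the two given values to all $x\ge2$, since each such $x$ is a sum of copies of them.

(c) Use the larger given value of $x$. The outermost symbol of argument $i$ in $P[0,x\mathbf e_Z]$, on its own side, is exposed or is one of $z_1,z_x$. It is the image of a copy of $w_i$, so $w_i$ is local by (a). If $w_i=w_j$, then the $x$ outermost symbols of the two arguments agree. By (b) and $z_1\ne z_x$, the arguments have the same side and equally many exposed positions. Descending in steps of $x$ gives $o_i(t)=o_j(t)$ for all $t$.

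Now take any $x\ge2$. Send each variable of $P[x,\mathbf 0]$ to the symbol at the same position of $P[0,x\mathbf e_Z]$. This is well defined for the variables of the unit clause by (a) and (b), and for the local variables by (c). □

## 6 Separating Programs by Examples

From now on $\Sigma$ is fixed and contains four constants $0,1,2,3$.

**Definition 4** The *tests* of a nondegenerate program $P$ are the patterns $P[k,\mathbf x+h\mathbf r]$ with $k,h,x_Z\in\{0,\ldots,8\}$, where $\mathbf r=\mathbf 0$ if $P$ is tight. For each pair $(k,h)$, compute a covering array of strength 40. It has a column with domain $\{0,\ldots,8\}$ for each $x_Z$, and a column with domain $\{0,1,2,3\}$ for each variable of $P[k,\mathbf 8+h\mathbf r]$. Each row specifies a test and a ground instance of it. Let $C_P$ be the set of these instances.

The set $C_P\subseteq M_P$ consists of $O(\log|P|)$ atoms of size $O(|P|)$, and it is computed in polynomial time. We order variables by first occurrence, so that $C_P$ does not depend on their names.

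**Lemma 6** Suppose that $C_P\subseteq M_Q$ and that $\pi$ is a test of $P$. If $Q$ has at most nine patterns of the shape of $\pi$, then $\pi$ is an instance of one of them. In particular, $Q$ always has a pattern of this shape.

**Proof** Use primes for the data of $Q$. It has a pattern of shape $\lambda$ and depth $k'$ exactly when the numbers $\lambda_i-b'_i-k'\ell'_i$ are nonnegative, vanish outside the open arguments, and agree on arguments sharing a list variable. Each of these conditions involves at most two arguments and confines $k'$ to an interval. An intersection of finitely many intervals equals the intersection of two of them. So there are at most four arguments whose lengths in $\pi$ already exclude every depth that its whole shape excludes.

Suppose that the conclusion fails. For each of the at most nine possible depths, choose two positions that agree in the pattern of $Q$ and differ in $\pi$. We obtain a graph with at most nine edges on variables of $\pi$. It is 4-colourable, because an optimal colouring has an edge between every two colour classes.

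At most 22 arguments and 18 variables have been involved. Some row of the array gives these arguments their lengths in $\pi$ and gives these variables a proper colouring. The resulting atom is an instance of a pattern of $Q$, and the depth of this pattern is among those considered. Whether two positions agree in a pattern of $Q$ depends only on the depth and on the lengths of their two arguments. So the pair chosen for this depth must hold equal constants, contrary to the colouring. □

For the rest of the section, $P$ and $Q$ are nondegenerate and satisfy
$$C_P\subseteq M_Q\quad\text{and}\quad C_Q\subseteq M_P.\tag{3}$$
Our aim is to prove $M_P=M_Q$. This is the condition for positive characteristic sets in [MZ25], which adapts [Hig97].

By Lemma 6, $b=b'$ and $P[0,\mathbf 0]\equiv Q[0,\mathbf 0]$. Applied to the tests with $k+|\mathbf x|=1$ and $h=0$, the lemma also shows that the vectors $\ell,g_Z$ of $P$ generate the same monoid as those of $Q$. This monoid is free commutative and has a unique basis. For a loose program the basis consists of the $g_Z$. For a tight program it also contains $\ell$, unless $\ell=0$.

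Define the *weight* of a pattern by
$$\nu(\pi)=\#\{\text{variables}\}-\sqrt2\cdot\#\{\text{occurrences of global variables}\}.$$
If $\pi\preceq\rho$, then $\nu(\pi)\le\nu(\rho)$, with equality only for variants. The weight of $P[k,\mathbf x]$ is affine in $(k,\mathbf x)$.

For loose $P$, the *slice* $\mathbf y$ consists of the patterns $P_k(\mathbf y)=P[k,\mathbf y-k\mathbf r]$ with $k\mathbf r\le\mathbf y$. These are all its patterns of shape $b+\sum y_Zg_Z$. We omit $\mathbf y$ when it is clear. With $\nu_0=\nu(P[0,\mathbf 0])$, we have
$$\nu(P_k(\mathbf y))=\nu_0+|\mathbf y|+k\delta,\tag{4}$$
where
$$\delta=\#\{\text{local variables}\}-|\mathbf r|-\sqrt2\cdot\#\{\text{occurrences of parameters in the }u_iv_i\}.$$

**Lemma 7** If $Q$ is tight, then $M_P=M_Q$.

**Proof** Suppose first that $P$ is tight too. Index the patterns of both programs by their coordinates in the common basis. By Lemma 6, they agree when all coordinates are at most 5. Lemma 4 removes this bound, one coordinate at a time.

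Now let $P$ be loose, and let $Q(\mathbf y)$ be the unique pattern of $Q$ with the shape of slice $\mathbf y$. For $\mathbf y\le\mathbf 5$, Lemma 6 applies in both directions. It shows that $Q(\mathbf y)$ generalizes every $P_k(\mathbf y)$ and is a variant of one of them, necessarily one of greatest weight.

If $\mathbf r=\mathbf e_Z$ and $\delta>0$, this is the deepest one, which has $x_Z=0$. So the hypothesis of Lemma 5 holds for $x=1,2$. The other list variables are aligned. By Lemma 5, Lemma 3 and (1), every pattern of $P$ is an instance of one with $x_Z=0$. By Lemma 4, the latter are exactly the patterns of $Q$.

In every other case, $\nu(Q(\mathbf e_Y))=\nu_0+1$ for all $Y$. Hence $\nu(Q(\mathbf y))=\nu(P_0(\mathbf y))$ for all $\mathbf y$. In the slice $\mathbf y=\mathbf r+\mathbf 1$, Lemma 6 now gives $P_1\preceq Q(\mathbf y)\equiv P_0$. This contradicts nondegeneracy. □

If both programs are loose, they have the same vectors $g_Z$. We then give their list variables the same names.

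**Lemma 8** If $P$ and $Q$ are loose, then $\mathbf r=\mathbf r'$ and $\delta=\delta'$.

**Proof** If $\mathbf r'\not\le\mathbf r+\mathbf 1$, then $Q_0$ is the only pattern of $Q$ in the slice $\mathbf r+\mathbf 1$. Lemma 6 and (4) give $P_1\preceq Q_0\equiv P_0$, a contradiction. By symmetry we also have $\mathbf r\le\mathbf r'+\mathbf 1$, so $\|\mathbf r\|\le2\|\mathbf r'\|$. Consequently $Q$ has at most six patterns in each slice $\mathbf y\le2\mathbf r+\mathbf 1$, and Lemma 6 applies there.

Suppose that $\delta>0$. In the slice $\mathbf r$ we have $P_1\preceq Q_k$ for some $k$, and hence $\delta\le k\delta'$. Thus $k\ge1$, $\delta'>0$ and $\mathbf r'\le\mathbf r$. Symmetry gives $\mathbf r=\mathbf r'$, then $k=1$, and then $\delta=\delta'$.

We may now assume $\delta,\delta'\le0$. If $\delta'<0$, the weights force $P_0\equiv Q_0$ in the slice $\mathbf r+\mathbf 1$. By nondegeneracy, $P_1\preceq Q_k$ with $k\ge1$, so $\delta\le\delta'<0$. Together with the symmetric argument, this proves $\delta=\delta'$.

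Suppose that $r'_Z>r_Z$ for some $Z$. In the slice $\mathbf r$, the program $Q$ has only $Q_0$, so $P_1\preceq Q_0\equiv P_0$ there. Since $P$ is nondegenerate, Lemma 3 shows that one of its list variables is not aligned. In the slice $2\mathbf r+\mathbf 1$, the tests $P_0,P_1,P_2$ are therefore pairwise incomparable, by Lemma 3 and (1). But $Q$ has only $Q_0$ and $Q_1$ there.

If $\delta=0$, each of the three tests is a variant of one of these two, which is impossible. If $\delta<0$, we get first $P_0\equiv Q_0$ and then $P_1\equiv Q_1$, so $P_2$ is an instance of neither. Hence $\mathbf r'\le\mathbf r$, and symmetry gives equality. □

**Theorem 3** Nondegenerate programs of $\mathcal{WR}^*_{\{d,c\}}$ that satisfy (3) have the same least Herbrand model.

**Proof** By Lemmas 7 and 8, we may assume that both are loose, with the same $\mathbf r$ and $\delta$. Call a pattern of a program *maximal* if it is not a proper instance of another of its patterns.

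Call the slice $k\mathbf r+\mathbf x$ *small* if $k+\|\mathbf x\|\le8$. In a small slice each program has at most nine patterns, and all are tests. By Lemma 6, the programs have the same maximal patterns there, up to renaming. If $\delta\ne0$, then corresponding maximal patterns have equal depths by (4).

By Lemma 2, it is enough to prove
$$P^k\approx Q^k\qquad(0\le k\le5).\tag{5}$$
In each case below we prove either (5) or $M_P=M_Q$ directly.

*Case 1: $\delta<0$.* By (1) and (4), $P[k,\mathbf x]$ is not maximal exactly when $P[j,\mathbf x]\preceq P[0,\mathbf x+j\mathbf r]$ for some $1\le j\le k$. By Lemma 3, if such a relation holds for one $\mathbf x\ge\mathbf 1$, then it holds for all $\mathbf x$. The same applies to $Q$.

So, for each $k\le5$ with $P[k,\mathbf 1]$ maximal, the two programs agree at depth $k$ on all vectors with coordinates in $\{1,2\}$. Lemma 1 gives $P^k\approx Q^k$. If this covers every $k\le5$, we have (5). Otherwise let $K$ be the first exception, which is also the first exception for $Q$. In both programs, every pattern of depth at least $K$ is an instance of a shallower one. Since the programs agree below depth $K$, their models are equal.

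*Case 2: $\delta>0$.* Now $P[k,\mathbf x]$ is not maximal exactly when $P[0,\mathbf x]\preceq P[j,\mathbf x-j\mathbf r]$ for some $j\ge1$. Call such a vector $\mathbf x$ *hidden*. A vector with $\|\mathbf x\|\le3$ is hidden for both programs or for neither. In the latter case $P[k,\mathbf x]\equiv Q[k,\mathbf x]$ for $k\le5$, and so for all $k$ by Lemma 2. If these unhidden vectors form an ample set, then Lemma 1 gives (5).

Otherwise two of $\mathbf e_Z,2\mathbf e_Z,3\mathbf e_Z$ are hidden for some $Z$. Every hidden vector is at least $\mathbf r$, so $\mathbf r=r\mathbf e_Z$ with $r\le2$. The other list variables are aligned, and hence being hidden depends only on $x_Z$.

In each program, all values $x_Z\ge3$ are hidden. If $Z$ is aligned in that program, this follows from part 1 of Lemma 3. If it is not, then by part 2 each of the two hidden values equals $jr$ for its witness $j$. Then $r=1$, and Lemma 5 applies.

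Thus the maximal patterns of both programs are those with $x_Z$ in one and the same subset of $\{0,1,2\}$. For each value in this subset, Lemma 1 applied to the other list variables shows that the patterns agree. Hence $M_P=M_Q$.

*Case 3: $\delta=0$.* As $\sqrt2$ is irrational, each rule has no parameters and exactly $|\mathbf r|$ local variables. Every pattern is maximal. So in each small slice the two programs have the same set of patterns, up to renaming. Up to symmetry there are four subcases.

(a) *$\mathbf r$ is not of the form $\mathbf e_Z$ or $2\mathbf e_Z$.* We prove (5) by induction on $k$. Let $\mathbf x$ be $\mathbf e_Y$ or $2\mathbf e_Y$ for any $Y$. The slice $k\mathbf r+\mathbf x$ has the depths $0,\ldots,k$, and $P_j\equiv Q_j$ for $j<k$.

Suppose that $P_k\not\equiv Q_k$. Then $P_k\equiv P_j$ and $Q_k\equiv Q_{j'}$ for distinct $j,j'<k$. One of them is positive, say $j$. By (1), $P[k-j,\mathbf x]\equiv P[0,\mathbf x+(k-j)\mathbf r]$. By the induction hypothesis, the same holds for $Q$. Applying the rule of $Q$ $j$ times gives $Q_k\equiv Q_j\equiv P_k$, a contradiction. So $P_k\equiv Q_k$, and Lemma 1 completes the step.

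(b) *$\mathbf r=r\mathbf e_Z$ with $r\le2$, and $Z$ is aligned in both programs.* Order the pairs of positions of a shape lexicographically. For patterns of that shape that are not variants, consider the first pair that agrees in one and not in the other, and declare the pattern in which it agrees to be the smaller. This is a total order on patterns up to renaming. Deleting common variables preserves it.

Take consecutive patterns $P_{k+1},P_k$ of a slice. Delete the local variables of the $k$ outermost applications of the rule, and then the common variables of Lemma 3. This leaves $P[1,\mathbf 0]$ and $P[0,\mathbf r]$, which are not variants because $P$ is nondegenerate. So $P_0,P_1,\ldots$ is strictly monotone, in the same direction in every slice. The same is true of $Q$.

If the two directions agree, then $P_k\equiv Q_k$ in all small slices, and Lemma 1 gives (5). If they are opposite, then
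$$P[k,\mathbf x+(rj+e)\mathbf e_Z]\equiv Q[j,\mathbf x+(rk+e)\mathbf e_Z]$$
whenever $0\le e<r$, $x_Z=0$ and $j,k,\|\mathbf x\|\le2$. As a function of any one of $j$, $k$ and the coordinates of $\mathbf x$, at least one side is a list sequence. Lemma 4 therefore removes the bounds one at a time. The two programs have the same patterns, and $M_P=M_Q$.

(c) *$\mathbf r=2\mathbf e_Z$, and $Z$ is not aligned in $P$.* We prove (5) by induction on $k$. Let $x_Z=1$, with the other coordinates of $\mathbf x$ in $\{1,2\}$. In a slice with $y_Z$ odd, no two patterns of $P$ are variants, by Lemma 3 and (1). The induction hypothesis thus gives $P[k,\mathbf x]\equiv Q[k,\mathbf x]$.

In the slice $(k+1)\mathbf r+\mathbf x$, it likewise shows that $P_k,P_{k+1}$ are variants of $Q_k,Q_{k+1}$ in some order. If $P_{k+1}\equiv Q_k$, then $F(Q^k[\mathbf x])\equiv Q^k[\mathbf x+\mathbf r]$, where $F$ is the rule of $P$. This contradicts part 2 of Lemma 3 for the program with rule $F$ and unit clause $Q^k$. Hence $P[k,\mathbf x+\mathbf r]\equiv Q[k,\mathbf x+\mathbf r]$, and Lemma 1 completes the step.

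(d) *$\mathbf r=\mathbf e_Z$, and $Z$ is not aligned in $P$.* Each rule adds its single local variable to every argument containing $Z$. Choose arguments $i,j$ at which $P$ adds it on opposite sides. In a pattern, consider the variables that occur exactly once in $i$ and exactly once in $j$. Let $H$ count the unordered pairs of them that appear in the same order in both arguments. No counted pair of $P[k,\mathbf x]$ contains a local variable, so
$$H(P[k,\mathbf x])=H_0+Bx_Z+\binom{x_Z}{2}\tag{6}$$
for an integer $B\ge0$. In the slice $2\mathbf e_Z$, the set of values is $\{H_0,\,H_0+B,\,H_0+2B+1\}$.

If $Q$ added its variable on the same side of $i$ and $j$, then every pair containing a local variable would be counted. This would give
$$H(Q[k,\mathbf x])=H_0+B'x_Z+B''k+\binom{k+x_Z}{2}$$
for constants $B',B''$. The three values in the slice $2\mathbf e_Z$ would form an arithmetic progression, and no such progression has the set of values found above.

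So $Q$ also satisfies a formula (6), and the largest value in that slice shows that its coefficient is the same $B$. A value of (6) taken at $x_Z\ge2$ is taken at no other $x_Z$. Hence $P[k,\mathbf x]\equiv Q[k,\mathbf x]$ for $k\le5$ and all $\mathbf x$ with coordinates in $\{2,3\}$. Lemma 1 gives (5). □

**Corollary 1** For programs of $\mathcal{WR}^*_{\{d,c\}}$, the question whether $M_P=M_Q$ is decidable in polynomial time, whereas the question whether $M_P\subseteq M_Q$ is coNP-hard.

**Proof** For equality, replace degenerate programs by equivalent tight ones and check (3).

For inclusion, take a graph with edges $(A_1,B_1),\ldots,(A_e,B_e)$, and regard its vertices as variables. Let $P$ have the rule $p(X_1,X_2)\leftarrow p(X_1,X_2)$ and the unit clause $p(A_1\cdots A_e,B_1\cdots B_e)$. Let $Q$ have the rule $p(VX_1,WX_2)\leftarrow p(X_1,X_2)$ and the unit clause $p(AZ,AZ')$. Then $M_P\subseteq M_Q$ exactly when the graph is not $m$-colourable. □

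## 7 Theory-Generating Abduction for $\mathcal{WR}^*_{\{d,c\}}$

Theorem 3 lets us recognize a correct hypothesis without testing inclusion. It remains to produce polynomially many candidates that include a correct one.

Let $P$ be nondegenerate. Let $B_P\subseteq M_P$ consist of the following $O(\log|P|)$ atoms.

1. For each of $P[0,\mathbf 0],\ldots,P[5,\mathbf 0]$ and $P[1,\mathbf 1]$, the instances given by a covering array of strength 6 on its variables, with domain $\{0,1,2,3\}$.
2. The instance $\tau_1$ of the unit clause in which every element variable is $0$ and the $j$-th list variable is a list of $j$ ones.
3. The instance $\tau_2$ of $P[2,\mathbf 1]$ in which the local variables of the outer application of the rule are $1$, those of the inner application are $2$, the variables substituted for list variables are $3$, and all others are $0$.

Examples of one shape may come from several patterns. We separate them by a device in the spirit of minimal multiple generalization [AIS92]. Choose a shape occurring in $S$ and at most two pairs of positions. Select the atoms of that shape which have different constants at each chosen pair, and take their lgg if there are any. Let $L(S)$ be the set of patterns obtained in this way. It is computed in polynomial time.

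Put $\rho_P=P[1,\mathbf 1]$ if $P$ is loose and $\delta<0$, and $\rho_P=P[1,\mathbf 0]$ otherwise.

**Lemma 9** If $B_P\subseteq S\subseteq M_P$, then $L(S)$ contains a variant of $\rho_P$.

**Proof** The program has at most three patterns of the shape of $\rho_P$. The pattern $\rho_P$ is maximal: this is immediate for tight $P$, and it follows from (4) and nondegeneracy for loose $P$.

For each of these patterns that is not a variant of $\rho_P$, choose two positions that agree in it and differ in $\rho_P$. The selected atoms are all instances of $\rho_P$. Given any two distinct variables of $\rho_P$, the array of strength 6 supplies an instance that separates them and the chosen pairs at once. So the lgg is $\rho_P$. □

**Lemma 10** There is a polynomial-time procedure $PROPOSE$ with the following property. If $B_P\subseteq S\subseteq M_P$, then $PROPOSE(S,\tau_1,\tau_2,\rho_P)$ returns a program $\hat P$ with $\hat P[k,\mathbf x]\equiv P[k,\mathbf x]$ for all $k,\mathbf x$. Up to renaming, $\hat P$ depends only on $P$.

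**Proof** The lgg of the shortest atoms of $S$ is $P[0,\mathbf 0]$. The blocks of ones in $\tau_1$ show where the list variables stand and which of them are equal. This gives the unit clause, and the shape of $\tau_2$ then gives $\ell$.

Once $|u_i|$ is known, we read $u_i$ and $v_i$ from the two ends of argument $i$ of $\rho_P$. In doing so, we replace each global variable by $X_j$, where $j$ is the first element argument holding it. For $\ell_i>0$, we find $|u_i|$ as follows.

- If $i$ is open, then the constant $3$ has position $2|u_i|+|a_i|+1$ in argument $i$ of $\tau_2$.
- If $i$ is closed and has a local variable, subtract the position of its first $1$ in $\tau_2$ from that of its first $2$. The result is $|u_i|>0$ if $u_i$ has a local variable, and $-|v_i|<0$ otherwise.
- If $i$ is closed and has no local variable, we use that $P$ is tight, as it has a closed argument with $\ell_i>0$. For $k\le5$, the lgg of the atoms of shape $b+k\ell$ is then $P[k,\mathbf 0]$. Take the least value of $|u_i|$ for which the words read off consist of parameters and reproduce these six patterns, restricted to $i$ and the element arguments.

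In the last case the true value qualifies. If $s_i$ contains a non-global variable, then the position of the first such variable at depth 1 excludes every other value. Otherwise argument $i$ contains only global variables, and by Lemma 2 the chosen value reproduces it at every depth. □

On other inputs, $PROPOSE$ follows the same steps and fails if one of them is impossible. Figure 1 shows the whole algorithm.

```
Algorithm CONSTRUCT(S)
input  S : finite set of ground atoms
for each t1 in S, t2 in S, rho in L(S)
    Q := PROPOSE(S, t1, t2, rho);
    if Q is a nondegenerate program of WR*{d,c}
       and C_Q ⊆ S and S ⊆ M_Q then
        output Q and halt
    end if
end for
report failure
```
Figure 1: Algorithm $CONSTRUCT$

**Theorem 4** Fix an alphabet of at least four constants. Every $P\in\mathcal{WR}^*_{\{d,c\}}$ has a set $G_P\subseteq M_P$ of $O(\log|P|)$ good examples, computable from $P$ in polynomial time, with the following property. On every finite $S$ with $G_P\subseteq S\subseteq M_P$, the algorithm $CONSTRUCT$ outputs a program $Q\in\mathcal{WR}^*_{\{d,c\}}$ with $M_Q=M_P$, in time polynomial in the size of $S$. In the worst case, every algorithm needs $\Omega(\log|P|)$ good examples.

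**Proof** We may assume that $P$ is nondegenerate. Then so is $\hat P$, and $M_{\hat P}=M_P$. Put $G_P=B_P\cup C_{\hat P}$. This set has the stated size, and it is computed in polynomial time by running $PROPOSE$ on $B_P$.

The algorithm tries polynomially many triples and spends polynomial time on each. By Lemmas 9 and 10, one triple yields $\hat P$, which passes the check. So some program $Q$ is output. It satisfies
$$C_Q\subseteq S\subseteq M_{\hat P}\quad\text{and}\quad C_{\hat P}\subseteq S\subseteq M_Q,$$
and Theorem 3 gives $M_Q=M_P$.

The lower bound follows from Theorem 1, whose programs have size $O(n)$. □

In particular, an $n$-ary program of Hirata's class is constructed in polynomial time from $O(\log n)$ good examples over his four constants, whatever other positive examples accompany them.

## 8 Conclusion

We have shown that $\log_m n+O(1)$ examples of refutation length 3 are necessary and sufficient for $\mathcal{WR}_{\{d,c\}}$, and that polynomial time suffices. For the class with arbitrary nesting, $\Theta(\log|P|)$ good examples are necessary in the worst case and sufficient, even when they are mixed with arbitrary positive examples.

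The constant in the bound of Theorem 4 and the degree of its running time are large, because we use covering arrays of strength 40. We have not tried to optimize them. Lemma 6 uses four constants, and we leave open whether Theorem 4 holds over two or three. It also remains to treat rules that permute their arguments or pass an accumulator.
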